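# Uniform Convergence from One-Point Decoupling

Claude

*Autonomous unpublished manuscript*

## Abstract

To control the average of one function over a dependent sample, it is enough to know how the sample reacts when a single observation is revealed. Known uniform convergence theorems for general hypothesis classes need much more, such as nearly independent blocks, or weak dependence that survives conditioning on many observations. We show that the single-observation assumption suffices.

Suppose that the sample can be made independent of one of its $n$ points, chosen at random, by replacing $N$ points. If $N\le b$, then for every class of real-valued functions the expected uniform deviation is at most a universal constant times that of $n/b$ independent points from the same distribution. If $N$ only has a bounded moment of some order $p>1$, then classes of VC dimension $d$ still converge at the optimal rate $\sqrt{d/n}$. As a consequence we obtain the VC rate and a uniform central limit theorem for random fields under a one-site mixing condition with the optimal decay exponent. We also obtain guarantees for ferromagnetic labels at every temperature and for negatively associated sampling designs. The proofs select a nearly worst function by a rule whose value at a single point is stable.

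## 1 Introduction and problem formulation

Training examples are often not independent. They come from neighboring locations or from members of a social network, or they are chosen from a larger pool by a design that favors diversity. Uniform convergence justifies empirical risk minimization on such data, and it has been established under several assumptions on the dependence [Yu94, MR08, DDDJ19, UC26].

These assumptions are much stronger than those needed for a single function. Stein's method only asks how the sample changes when one observation is revealed [BHJ92, CR10]. The central limit theorem for a stationary ergodic random field only needs one site to be nearly independent of all distant sites [Ded98].

There are obstacles to closing this gap. Symmetrization exchanges all the observations at once. Weak correlations alone are also not enough. For a prime $s\ge n$ and independent uniform $U,V\in\mathbb F_s^2$, the points $U+iV$, $i\le n$, are pairwise independent. Yet they all lie on one line, although lines have VC dimension 2 and probability $1/s$.

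We now state the single-observation assumption. A dataset is a multiset of $n$ points of a domain $X$. Let $\mathrm{dist}(S,S')$ be the number of points of $S$ that must be replaced to obtain $S'$. For a random dataset $S$, let $Z$ be a uniformly chosen element of $S$, and let $P$ be the distribution of $Z$.

**Definition 1.1 (One-point decoupling).** A *decoupling* of $S$ is a random dataset $S'$, defined jointly with $(S,Z)$, that has the same distribution as $S$ and is independent of $Z$. Its *cost* is the random variable $N=\mathrm{dist}(S,S')$.

This is the Palm coupling used in Stein's method. It appears only in the analysis, and the learner need not know it. For an indexed sample $(Z_1,\dots,Z_n)$, it suffices to find for each $i$ a copy $S^{(i)}$ of the sample that is independent of $Z_i$, and then to choose $i$ at random. In that case $P$ is the average of the marginals.

Independent samples have cost at most 1. The definition says nothing about conditioning on two observations. For example, let $Z_i=(U_i,U_{i+1}\oplus\Theta)$ for independent fair bits $\Theta,U_1,U_2,\dots$. Redrawing $U_i$ and $U_{i+1}$ gives $N\le3$. The sequence is nevertheless not mixing, since any two consecutive observations reveal $\Theta$.

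We write $P_Sf$ for the average of $f$ over $S$ and $Pf$ for its expectation under $P$. For a class $\mathcal F$ and independent $Y_j\sim P$, let
$$\Delta_S(\mathcal F)=\sup_{f\in\mathcal F}|P_Sf-Pf|,\qquad \Delta^{\rm iid}_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{j\le m}f(Y_j)-Pf\Big| .$$
For a single $f:X\to[0,1]$, the standard Stein argument gives $\mathrm{Var}(P_Sf)\le \mathbb EN/n$. The problem is whether this effective sample size holds uniformly: *is a sample with decoupling cost $\kappa$ as good as $n/\kappa$ independent examples for a whole class?* To our knowledge this was not known, even for VC classes and constant cost.

## 2 Overview of the results

Throughout, $K$ denotes a universal constant whose value may change between occurrences.

### 2.1 Comparison with independent samples

For bounded cost the answer is positive for every class and every distribution.

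**Theorem 2.1.** *Suppose that $N\le b$ almost surely, and let $m\le n/b$ be a positive integer. Then every class $\mathcal F\subseteq L_2(P)$ satisfies*
$$\mathbb E\,\Delta_S(\mathcal F)\le K\,\Delta_m^{\rm iid}(\mathcal F).$$
*If the functions take values in $[0,1]$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta_S(\mathcal F)\le K\Big(\Delta^{\rm iid}_m(\mathcal F)+\sqrt{\ln(2/\delta)/m}\Big).$$

Thus every bound on the expected uniform deviation for independent data transfers without a logarithmic loss. This includes distribution-dependent and norm-based bounds. The comparison is tight for every class: repeating each of $m$ independent points $b$ times gives $N\le b$ and $\mathbb E\Delta_S=\Delta^{\rm iid}_m$.

The proof rests on a symmetrization inequality for Boolean classes that holds for any cost. Let $\Xi(h)=\sum_{j\le M}\sigma_jh(Y_j)$, where $M$ is Poisson with mean $m$, the $Y_j$ are drawn from $P$, the $\sigma_j$ are uniform signs, and all of these are independent.

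**Theorem 2.2.** *Let $\mathcal C$ be a class of $\{0,1\}$-valued functions, $c:\mathcal C\to\mathbb R$ any function, $\tau\in\{-1,1\}$, $b>0$ and $m=n/b$. Then*
$$\mathbb E\sup_{h\in\mathcal C}\big[\tau(P_Sh-Ph)-c(h)\big]\le\mathbb E\sup_{h\in\mathcal C}\Big[\frac4m\Xi(h)-c(h)\Big]+\Pr[N>b].$$

The offset $c$ yields fast rates. For example, if $N\le b$, then every consistent learner for a class of VC dimension $d$ that outputs a member of the class has expected error $O(db\log(n)/n)$ (Cor. 4.2).

To prove Theorem 2.2 we choose the function with the largest deviation after adding $\Xi$ as noise. Replacing $b$ points can change its value at $Z$ only if the nearly optimal functions disagree at $Z$. Since $Z$ is independent of $S'$, it can be treated as one more noise point. At a point of disagreement the maximizer fits the random sign, so the Rademacher complexity limits how often this happens. For real-valued functions we apply this argument one magnitude at a time, and then use the decomposition theorem for empirical processes.

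### 2.2 Unbounded cost

Under polynomial mixing the cost has a heavy tail, and truncating it in Theorem 2.2 loses a power of $n$. For VC classes this loss can be avoided.

**Theorem 2.3.** *Let $\mathcal C$ have VC dimension $d\ge1$. If $(\mathbb EN^p)^{1/p}\le\kappa$ for some $p\in(1,2]$ and $\kappa>0$, then*
$$\mathbb E\,\Delta_S(\mathcal C)\le K\sqrt{\frac p{p-1}\cdot\frac{d\kappa}n}.$$
*If only $\mathbb EN\le\kappa\le n$, then $\mathbb E\,\Delta_S(\mathcal C)\le K\sqrt{d\kappa\ln(en/\kappa)/n}$.*

Repeated samples show that the first bound is optimal for each fixed $p$. They also show that no agnostic learner has a better rate. By integrating over level sets, both bounds extend to $[0,1]$-valued classes of pseudo-dimension $d$.

### 2.3 Applications

**Random fields and networks:** Let $(Z_i)_{i\in V}$ be indexed by $n$ sites with an integer-valued metric. Let $\beta_i(r)$ be the total variation distance between the joint law of $Z_i$ and $(Z_j)_{j:\,\mathrm{dist}(i,j)\ge r}$ and the product of their two laws. On $\mathbb Z^D$ we use the $\ell_\infty$ metric.

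**Corollary 2.4.** *Let $V\subset\mathbb Z^D$, and suppose that $\beta_i(r)\le Br^{-a}$ for all $i$ and $r\ge1$, where $a>D$. Then every class of VC dimension $d\ge1$ satisfies*
$$\mathbb E\,\Delta_S(\mathcal C)\le K_{a,B,D}\sqrt{d/n}.$$
*If a stationary ergodic field on $\mathbb Z^D$ satisfies this condition and $V$ runs over growing cubes, then $\sqrt n(P_S-P)$ converges weakly in $\ell^\infty(\mathcal C)$ to a tight Gaussian process. For every $a<D$ the displayed bound fails, even for a single function.*

Under the same assumption, the usual reduction to well-separated subsamples gives $\sqrt{dr^D/n}+Br^{-a}$. This yields the rate $n^{-a/(2a+D)}$, which approaches $n^{-1/3}$ as $a$ approaches $D$. On a general network our bound depends on the average growth of neighborhoods (Lemma 7.1).

**Positively associated labels:** Let the labels $y\in\{0,1\}^n$ be positively associated, meaning that any two increasing functions of $y$ have nonnegative covariance. This holds for every ferromagnetic Ising model, on any graph, at any temperature and with any external fields. Given $y$, let the features $x_i$ be independent, with the law of $x_i$ determined by $(i,y_i)$. Fixed features are a special case.

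**Corollary 2.5.** *Let $Z_i=(x_i,y_i)$, $n\ge2$ and $\kappa=1+\frac2n\mathrm{Var}(\sum_iy_i)$. Then every class of VC dimension $d\ge1$ satisfies $\mathbb E\,\Delta_S(\mathcal C)\le K\sqrt{d\kappa\ln(en/\kappa)/n}$.*

So along any sequence of such models, all VC classes converge uniformly if and only if the fraction of positive labels concentrates.

**Sampling designs:** A random subset of a finite pool is negatively associated if increasing functions of disjoint sets of inclusion indicators have nonpositive covariance. Projection determinantal processes and conditional Poisson sampling are examples.

**Corollary 2.6.** *If $S$ is a negatively associated subset of fixed size $n$, then $\mathbb E\,\Delta_S(\mathcal F)\le K\Delta^{\rm iid}_n(\mathcal F)$ for every class $\mathcal F$.*

Dividing the losses by the inclusion probabilities shows that such a design is never worse than independent importance sampling by more than a constant factor.

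### 2.4 Related work

For sequences, VC and Rademacher bounds are known under $\beta$-mixing between the entire past and the entire future [Yu94, AY94, Rio98, MR08]. For stationary fields in dimension at least two, the analogous condition on arbitrary sets of sites forces a finite range of dependence [Bra89]. This is why coefficients that restrict the number of sites matter there. Bounds for dependency graphs, as in [RSS10], use large sets of exactly independent examples.

The closest line of work starts with Dagan, Daskalakis, Dikkala and Jayanti [DDDJ19]. They proved learnability under Dobrushin's condition and left uniform convergence for VC classes open. A recent paper [UC26] proves sharp rates under that condition. Dobrushin's condition constrains the law of each observation given all the others. With coefficient $\alpha$, the Dobrushin comparison theorem gives a decoupling with $\mathbb EN\le1/(1-\alpha)$. In that special case Theorem 2.3 has an extra factor $\sqrt{\log n}$ and does not improve on [UC26]. Our results cover samples for which Dobrushin's condition and block mixing both fail. Requiring a cheap coupling after every conditioning gives the stronger notion of coupling independence [CZ23].

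We use several known techniques. Stability implies generalization for independent [BE02] and mixing [MR10] data. Dwork and Feldman [DF18] showed that multiplicative stability of the value at a single point gives multiplicative generalization bounds, and Lemma 6.1 uses a version of that argument. Dagan and Feldman [DF20] gave stable learners for all VC classes by applying the exponential mechanism [MT07] to a cover. Bounding a maximum through a stable selection rule, and obtaining tails from independent copies, follow [BNS+16, SU17].

Perturbing an empirical optimizer with randomly labeled examples comes from online learning [KK05, HHSY22, BDGR22]. The analysis of points where near-optimal solutions disagree is in the spirit of the isolation lemma [MVV87]. For indicator functions, Lemma 5.1 is essentially the concentration bound for bounded size-bias couplings [GG11].

**Organization:** Section 4 proves Theorem 2.2, and Section 5 proves Theorem 2.1. Section 6 treats unbounded cost. Section 7 constructs the decouplings for the applications.

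## 3 Preliminaries

The domain is a standard Borel space and all classes are countable. By monotone convergence it suffices to prove our comparison inequalities for finite classes. We write $W_S(f)=n(P_Sf-Pf)$. The decoupling enters through the following identity.

**Lemma 3.1.** *For every bounded measurable function $A(S,x)$ of a dataset and a point,*
$$\mathbb E\,W_S(A(S,\cdot))=n\,\mathbb E[A(S,Z)-A(S',Z)].$$

*Proof.* We have $\mathbb EP_SA(S,\cdot)=\mathbb EA(S,Z)$ by the definition of $Z$. We have $\mathbb EPA(S,\cdot)=\mathbb EA(S',Z)$ because $S'$ is a copy of $S$ that is independent of $Z\sim P$. ∎

**Poisson samples.** Let $\Pi(f)=\sum_{j\le M}f(Y_j)$ be the unsigned version of $\Xi$. We call $m$ its intensity. We use two standard identities [LP17, Theorems 4.1 and 19.1]. For bounded $g$, and for $\Phi$ that grows at most linearly with the number of points,
$$\mathbb E\sum_{j\le M}g(Y_j,\sigma_j,\Xi)=m\,\mathbb E\,g\big(Y,\sigma,\Xi+(Y,\sigma)\big),\tag{1}$$
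$$\frac{d}{dm}\mathbb E\,\Phi(\Pi)=\mathbb E[\Phi(\Pi+Y)-\Phi(\Pi)].\tag{2}$$
Here $(Y,\sigma)$ is a fresh signed point, and $+$ denotes insertion.

Suppose that $\varphi$ is nondecreasing and subadditive on the nonnegative integers, with $\varphi(0)=0$. If a nonnegative integer random variable $M$ has mean $m$, a positive integer, then
$$\mathbb E\varphi(M)\le\mathbb E\lceil M/m\rceil\,\varphi(m)\le2\varphi(m).\tag{3}$$

**VC classes.** Let $\Gamma_{\mathcal C}(k)$ be the largest number of labelings that $\mathcal C$ induces on $k$ points. For VC dimension $d\ge1$, Sauer's lemma gives $\ln\Gamma_{\mathcal C}(k)\le d\ln(e+ek/d)$. The class also contains an $\varepsilon$-cover in $L_1(P)$ of size at most $e(d+1)(2e/\varepsilon)^d$ [Hau95].

**Generic chaining.** Let $\gamma_1,\gamma_2$ be Talagrand's functionals. We use them only through the next two results, and only in Section 5.

**Theorem 3.2** ([Tal21, Theorem 4.5.13]). *If a centered process $(X_t)_{t\in T}$ and two metrics $d_1,d_2$ satisfy*
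$$\Pr[|X_s-X_t|\ge u]\le2\exp\big(-\min\{u^2/d_2(s,t)^2,\ u/d_1(s,t)\}\big)$$
*for all $s,t$ and $u>0$, then $\mathbb E\sup_{s,t}|X_s-X_t|\le K(\gamma_2(T,d_2)+\gamma_1(T,d_1))$.*

**Theorem 3.3** (Bednorz and Martynek [BM22]; [Tal21, Theorem 6.8.3]). *Let $\mathcal F\subseteq L_2(P)$ consist of mean-zero functions, and let $\Sigma=m\Delta_m^{\rm iid}(\mathcal F)$. Then $\mathcal F\subseteq\mathcal F_1+\mathcal F_2$ for classes with $0\in\mathcal F_1$ and*
$$\sqrt m\,\gamma_2(\mathcal F_1,L_2(P))\le K\Sigma,\qquad\gamma_1(\mathcal F_1,L_\infty(P))\le K\Sigma,\qquad\mathbb E\sup_{f\in\mathcal F_2}\sum_{j\le m}|f(Y_j)|\le K\Sigma .$$

## 4 Symmetrization via stable selection

We prove a version of Theorem 2.2 in which the offset may depend on the data. Section 5 needs this extra freedom.

**Lemma 4.1.** *Let $(h_t)_{t\in T}$ be a finite family of $\{0,1\}$-valued functions, and let $\tau\in\{-1,1\}$. Suppose that each score*
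$$v_S(t)=\tau W_S(h_t)+c_S(t)$$
*changes by at most 1 when one point of $S$ is replaced. Let $b>0$, and let $\Xi$ have intensity $m=n/b$ and be independent of $S$. Then*
$$\mathbb E\max_tv_S(t)\le\mathbb E\max_t\big[4b\,\Xi(h_t)+c_S(t)\big]+n\Pr[N>b].$$

*Proof.* Take $\Xi$ independent of $(S,Z,S')$, and fix $a>2b$. Let $\hat t(S,\Xi)$ maximize the perturbed score $v_S(t)+a\,\Xi(h_t)$, with ties broken in a fixed order. Write $\hat h_{S,\Xi}=h_{\hat t(S,\Xi)}$. The noise has mean zero at a maximizer of $v_S$, so
$$\mathbb E\max_tv_S(t)\le\mathbb E\big[\tau W_S(\hat h_{S,\Xi})+c_S(\hat t(S,\Xi))+a\,\Xi(\hat h_{S,\Xi})\big].\tag{4}$$
Applying Lemma 3.1 for each fixed $\Xi$ gives
$$\mathbb E\,\tau W_S(\hat h_{S,\Xi})\le n\Pr[\hat h_{S,\Xi}(Z)\ne\hat h_{S',\Xi}(Z)].\tag{5}$$

Let $w(t)=v_{S'}(t)+a\,\Xi(h_t)$. Call a point $x$ *contested* if $h_t(x)$ takes both values on the set $\{t:w(t)\ge\max w-2b\}$. This notion depends only on $(S',\Xi)$. If $N\le b$, then $\hat t(S,\Xi)$ belongs to that set. Hence the probability in (5) is at most
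$$\Pr[N>b]+\Pr[Z\text{ is contested}].$$

For a point $x$ and a sign $\sigma$, let $t^\sigma=\hat t(S',\Xi+(x,\sigma))$. This index maximizes $w(t)+a\sigma h_t(x)$. Adding the optimality inequalities for the two signs gives $h_{t^+}(x)\ge h_{t^-}(x)$. If $x$ is contested, then $a>2b$ forces $h_{t^+}(x)=1$ and $h_{t^-}(x)=0$. Therefore, for every $x$,
$$\mathbf 1[x\text{ is contested}]\le h_{t^+}(x)-h_{t^-}(x)=2\,\mathbb E_\sigma\big[\sigma\,\hat h_{S',\Xi+(x,\sigma)}(x)\big].$$
The point $Z$ has law $P$ and is independent of $(S',\Xi)$. Identity (1) now gives
$$\Pr[Z\text{ is contested}]\le\frac2m\,\mathbb E\,\Xi(\hat h_{S',\Xi})=\frac2m\,\mathbb E\,\Xi(\hat h_{S,\Xi}).$$
Substituting into (5) and (4), and using $2n/m=2b$, we obtain
$$\mathbb E\max_tv_S(t)\le n\Pr[N>b]+\mathbb E\big[(2b+a)\,\Xi(\hat h_{S,\Xi})+c_S(\hat t(S,\Xi))\big].$$
Bound the expression in brackets by its maximum over $t$, and let $a$ decrease to $2b$. ∎

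Theorem 2.2 is the case $c_S(h)=-nc(h)$, divided by $n$. For $c=0$ and integer $m$, (3) shows that the first term on its right side is at most 8 times the usual Rademacher complexity of $m$ independent points. The offset $c(h)=Ph/2$ gives a relative deviation bound.

**Corollary 4.2.** *Let $\mathcal G$ be a Boolean class with $\ln\Gamma_{\mathcal G}(k)\le rd\ln(e+ek/d)$ for all $k$. For $\tau\in\{-1,1\}$, $b>0$ and $m=n/b$,*
$$\mathbb E\sup_{g\in\mathcal G}\Big[\tau(P_Sg-Pg)-\frac{Pg}2\Big]\le\frac{20rd}m\ln\Big(e+\frac{2em}d\Big)+\Pr[N>b].$$

*Proof.* Let $\Pi$ be a Poisson sample of intensity $m$, independent of $\Xi$. Since $\mathbb E\Pi(g)=mPg$, Theorem 2.2 and Jensen's inequality bound the left side by
$$\frac1m\mathbb E\sup_g\Big[4\Xi(g)-\frac12\Pi(g)\Big]+\Pr[N>b].$$
The two samples together form a Poisson sample whose size $M$ has mean $2m$. Given its points, their coefficients are independent copies of a variable $\zeta$ that equals $4,-4,-\frac12$ with probabilities $\frac14,\frac14,\frac12$. We have
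$$\mathbb Ee^{\zeta/20}=\tfrac12\cosh(1/5)+\tfrac12e^{-1/40}<1.$$
Summing exponential moments over the labelings shows that the conditional expectation of the supremum is at most $20\ln\Gamma_{\mathcal G}(M)$. Jensen's inequality in $M$ completes the proof. ∎

For realizable learning, take $\mathcal G$ to be the loss class and $\tau=-1$. When $P_Sg=0$, the expression in brackets equals $Pg/2$.

## 5 Real-valued classes

In this section $N\le b$ almost surely and $m=n/b$. We treat the two parts of Theorem 3.3 in turn.

### 5.1 A Bernstein inequality

**Lemma 5.1.** *For every bounded function $u$ and every $s>0$,*
$$\Pr\big[m|P_Su-Pu|\ge s\big]\le2\exp\Big(-\min\Big\{\frac{s^2}{8mPu^2},\frac s{4\|u\|_\infty}\Big\}\Big).$$

*Proof.* We increase $u$ by truncation rather than by scaling, which is what produces the $L_2$ norm. Let
$$g_t=\mathrm{sign}(u)\mathbf 1[|u|>t],\qquad u_t=\int_0^tg_r\,dr,\qquad \phi(t)=\mathbb Ee^{W_S(u_t)}.$$
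Then $|u_t|\le t$, and so $|W_S(u_t)-W_{S'}(u_t)|\le2bt$. The function $\phi$ is absolutely continuous. For almost every $t$, Lemma 3.1 with $A(S,x)=g_t(x)e^{W_S(u_t)}$ gives
$$\phi'(t)=n\,\mathbb E\big[g_t(Z)\big(e^{W_S(u_t)}-e^{W_{S'}(u_t)}\big)\big]\le n(e^{2bt}-1)\,\mathbb E\big[|g_t(Z)|e^{W_{S'}(u_t)}\big].$$
By independence, the last expectation equals $P(|u|>t)\,\phi(t)$. Integrating $\phi'/\phi$ yields
$$\ln\mathbb Ee^{W_S(u)}\le\frac m2P\big(e^{2b|u|}-1-2b|u|\big).$$
Apply this to $\lambda u/b$, and use $e^x-1-x\le x^2$ on $[0,1]$. For $|\lambda|\le1/(2\|u\|_\infty)$ we get
$$\ln\mathbb Ee^{\lambda m(P_Su-Pu)}\le2m\lambda^2Pu^2.$$
Chernoff's bound gives the claim. ∎

### 5.2 Nonnegative functions

Lemma 4.1 will replace the data by a separate Poisson sample at each magnitude. The next lemma merges these samples into one.

**Lemma 5.2.** *For $t$ in a finite set, let $h_t:X\to\{0,1\}$, $g_t:X\to[0,2]$ and $c_t\in\mathbb R$. If $\Pi,\Pi'$ are independent Poisson samples of intensity $m$, then*
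$$\mathbb E\max_t[c_t+\Pi'(h_t)+\Pi(g_t)]\le\mathbb E\max_t[c_t+\Pi(4h_t+g_t)].$$

*Proof.* For $s\in[0,1]$, take independent Poisson samples $\Pi^1,\Pi^2,\Pi^3$ with intensities $(1-s)m$, $(1-s)m$ and $sm$. Let
$$\Psi(s)=\mathbb E\max_t[c_t+\Pi^1(h_t)+\Pi^2(g_t)+\Pi^3(4h_t+g_t)].$$
We must show that $\Psi(0)\le\Psi(1)$. Let $D_j(x)$ be the increase of the maximum when $x$ is inserted into $\Pi^j$. By (2),
$$\Psi'(s)=m\,\mathbb E[D_3(Y)-D_1(Y)-D_2(Y)].$$
We always have $0\le D_1\le1$, $D_2\le2$ and $D_3\ge D_2$. If $D_1(x)>0$, then some $t$ with $h_t(x)=1$ has a score within 1 of the maximum, so $D_3(x)\ge3$. Hence $D_3\ge D_1+D_2$ everywhere, and $\Psi'\ge0$. ∎

**Lemma 5.3.** *Every finite class $\mathcal F$ of nonnegative functions satisfies*
$$m\,\mathbb E\max_fP_Sf\le34\,\mathbb E\max_f\Pi(f).$$

*Proof.* Round every positive value down to a power of two, which loses a factor of at most 2. By monotone convergence we may assume that only finitely many powers $a_1>\dots>a_r$ occur. Thus $f=\sum_ka_kh_k^f$ with $h^f_k=\mathbf 1[f=a_k]$. It remains to prove the bound for such functions with constant 17.

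Let $\Xi_1,\dots,\Xi_r$ be copies of $\Xi$ that are independent of each other and of $S$. Define
$$E_k=\mathbb E\max_f\Big[nPf+4b\sum_{l\le k}a_l\,\Xi_l(h_l^f)+\sum_{l>k}a_lW_S(h^f_l)\Big].$$
Then $E_0=n\,\mathbb E\max_fP_Sf$.

To compare $E_{k-1}$ with $E_k$, condition on $\Xi_1,\dots,\Xi_{k-1}$ and divide the score in $E_{k-1}$ by $a_k$. The resulting score depends on $S$ only through the sum over $S$ of the function $\sum_{l\ge k}(a_l/a_k)h_l^f$. This function takes values in $[0,1]$. Lemma 4.1 therefore applies to the family $(h_k^f)_f$, and it gives $E_{k-1}\le E_k$.

Let $\Pi_k$ be $\Xi_k$ with its signs removed. We have shown that
$$n\,\mathbb E\max_fP_Sf\le n\max_fPf+4b\,\mathbb E\max_f\sum_ka_k\Pi_k(h_k^f).\tag{6}$$

Next we pass through the magnitudes in the opposite order. For a further independent sample $\Pi$, let
$$E'_k=\mathbb E\max_f\Big[\sum_{l\le k}a_l\Pi_l(h_l^f)+4\sum_{l>k}a_l\Pi(h_l^f)\Big].$$
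Condition on $\Pi_1,\dots,\Pi_{k-1}$ and divide by $a_k$. The function $4\sum_{l>k}(a_l/a_k)h_l^f$ takes values in $[0,2]$, so Lemma 5.2 gives $E'_k\le E'_{k-1}$.

The last expectation in (6) is $E_r'$, and it is therefore at most $E'_0=4\,\mathbb E\max_f\Pi(f)$. Finally, $nPf=b\,\mathbb E\Pi(f)$. Dividing (6) by $b$ gives the constant 17. ∎

### 5.3 Proof of Theorem 2.1

Increase $b$ so that $b=n/m$. We may assume that $\mathcal F$ is finite and centered. Take $\mathcal F_1,\mathcal F_2,\Sigma$ from Theorem 3.3, and write each $f\in\mathcal F$ as $f_1+f_2$ accordingly.

By Lemma 5.1, the process $m(P_S-P)$ on $\mathcal F_1$ satisfies the hypothesis of Theorem 3.2 with $d_2=\sqrt{8m}\,\|\cdot\|_{L_2(P)}$ and $d_1=4\|\cdot\|_\infty$. Since $0\in\mathcal F_1$,
$$m\,\mathbb E\max_f|P_Sf_1-Pf_1|\le K\Sigma.$$
By Lemma 5.3 and (3),
$$m\,\mathbb E\max_f\big(P_S|f_2|+P|f_2|\big)\le69\,\mathbb E\max_f\sum_{j\le m}|f_2(Y_j)|\le K\Sigma .$$
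Adding these inequalities proves the bound in expectation.

For the tail bound, let $k=\lceil1/\delta\rceil$. We may assume that $\ln(2k)\le m$, since otherwise the claim is trivial. Take independent copies $S_1,\dots,S_k$ of $S$, and tag each point with the index of its copy. The union has a decoupling of cost at most $b$, obtained by decoupling only the copy that contains the chosen point.

Apply the bound in expectation, with $km$ independent points, to the functions $(l',x)\mapsto\mathbf 1[l'=l]f(x)$ for $l\le k$ and $f\in\mathcal F$. With independent uniform tags $L_j$, it gives
$$\mathbb E\max_l\Delta_{S_l}(\mathcal F)\le\frac Km\,\mathbb E\max_lT_l,\qquad T_l=\sup_f\Big|\sum_{j\le km}\mathbf 1[L_j=l]f(Y_j)-mPf\Big|.$$
The number of points with tag $l$ has mean $m$ and variance at most $m$. Conditioning on this number and using (3) gives $\mathbb ET_l\le2m\Delta_m^{\rm iid}(\mathcal F)+\sqrt m$.

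For each $f$, the summands in $T_l$ are bounded by 1 and have total variance at most $m$. Talagrand's inequality [Bou02] therefore gives $T_l\le K(\mathbb ET_l+\sqrt{ms}+s)$ with probability at least $1-e^{-s}$. A union bound and integration yield
$$\mathbb E\max_l\Delta_{S_l}(\mathcal F)\le\theta,\qquad\text{where }\theta=K\Big(\Delta_m^{\rm iid}(\mathcal F)+\sqrt{\ln(2k)/m}\Big).$$
By Markov's inequality and independence, $\Pr[\Delta_S(\mathcal F)\le2\theta]^k\ge1/2$. Hence $\Pr[\Delta_S(\mathcal F)>2\theta]\le(\ln2)/k\le\delta$. ∎

## 6 VC classes with unbounded cost

We now assume only that $\|N\|_p\le\kappa$ for some $p\in(1,2]$. Let $q=p/(p-1)\ge2$. Exponential tail bounds are no longer available. Instead, the exponential mechanism gives a maximal inequality that improves for functions with small support.

**Lemma 6.1.** *Let $\mathcal G$ be a finite class of $[-1,1]$-valued functions with $P|g|\le\varepsilon$ for all $g\in\mathcal G$. For every $b>0$,*
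$$\mathbb E\max_{g\in\mathcal G}(P_Sg-Pg)\le\frac{4b\ln|\mathcal G|}n+\frac{2\kappa\varepsilon^{1/q}}b+2\Pr[N>b].$$

*Proof.* Let $w_S$ be the distribution on $\mathcal G$ proportional to $\exp(W_S(g)/(4b))$, and let $A(S,x)=\sum_gw_S(g)g(x)$. The entropy of $w_S$ is at most $\ln|\mathcal G|$, so
$$\max_gW_S(g)\le W_S(A(S,\cdot))+4b\ln|\mathcal G|.$$
Since $|W_S(g)-W_{S'}(g)|\le2N$, every ratio $w_S(g)/w_{S'}(g)$ lies in $[e^{-N/b},e^{N/b}]$. When $N\le b$, this implies
$$|A(S,Z)-A(S',Z)|\le\frac{2N}b\,U,\qquad\text{where }U=\sum_gw_{S'}(g)|g(Z)|.$$
When $N>b$, the difference is at most 2.

We have $U\in[0,1]$, and the independence of $Z$ and $S'$ gives $\mathbb EU\le\varepsilon$. By Hölder's inequality, $\mathbb E[NU]\le\kappa\varepsilon^{1/q}$. Lemma 3.1 completes the proof. ∎

We use this lemma for the coarse levels of a chain and Corollary 4.2 for the remainder.

Let $\varepsilon_k=e^{-qk}$ and $\pi_0h=0$. For $k\ge1$, choose $\pi_kh\in\mathcal C$ with $P|h-\pi_kh|\le\varepsilon_k$. By Haussler's bound, we can do this so that $\pi_k$ takes at most $e^{3dqk}$ values. Define
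$$\rho=\sqrt{qd\kappa/n},\qquad t_k=\rho\sqrt k\,e^{k/2},\qquad\theta_k=\rho\sqrt k\,e^{-k/2}.$$
Note that $\theta_k=t_ke^{-k}=k\rho^2/t_k$. Let $L$ be the least $k\ge1$ with $t_k^{p-1}>e^{-k}$.

**Theorem 6.2.** *If $\rho\le1/2$, then for every $0\le\ell<L$,*
$$\mathbb E\sup_{h\in\mathcal C}|(P_S-P)(h-\pi_\ell h)|\le K\rho\sum_{k>\ell}\sqrt k\,e^{-k/2}.$$

*Proof.* Let $b_k=\kappa/t_k$. We first show that
$$\Pr[N>b_k]\le t_k^p\le9\theta_k\quad\text{for }1\le k\le L,\qquad\text{and}\qquad\varepsilon_L\le\theta_L.\tag{7}$$
The first inequality is Markov's. The second is equivalent to $t_k^{p-1}\le9e^{-k}$, which holds for $k<L$ by the choice of $L$. For $k=L\ge2$ it follows from $t_L\le3t_{L-1}$ and $p\le2$. For $k=L=1$ it follows from $t_1\le1$. For the last inequality, $q=1+1/(p-1)$ gives
$$\varepsilon_L=e^{-L}(e^{-L})^{1/(p-1)}<e^{-L}t_L=\theta_L.$$

For $k\le L$, consider the functions $\pm(\pi_kh-\pi_{k-1}h)$. There are at most $e^{7dqk}$ of them. Their $L_1(P)$ norms are at most $2\varepsilon_{k-1}$, and $(2\varepsilon_{k-1})^{1/q}\le4e^{-k}$. Lemma 6.1 with $b=b_k$, together with (7), gives
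$$\mathbb E\sup_h|(P_S-P)(\pi_kh-\pi_{k-1}h)|\le28\theta_k+8\theta_k+18\theta_k.\tag{8}$$

The remainder $h-\pi_Lh$ is a difference of two members of
$$\mathcal G=\{h(1-h'):h,h'\in\mathcal C,\ P|h-h'|\le\varepsilon_L\}.$$
This class contains the zero function, its members satisfy $Pg\le\varepsilon_L$, and $\Gamma_{\mathcal G}\le\Gamma_{\mathcal C}^2$. We apply Corollary 4.2 with $r=2$ and $b=b_L$. By (7), $m=n/b_L$ satisfies
$$\frac md=\frac{qL}{\theta_L}\le qLe^{qL}\le e^{2qL}.$$
Hence $\ln(e+2em/d)\le4qL$. For each sign $\tau$, it follows that
$$\mathbb E\sup_{g\in\mathcal G}\tau(P_Sg-Pg)\le\frac{\varepsilon_L}2+160\theta_L+9\theta_L\le170\theta_L.$$
Both suprema are nonnegative, so $\mathbb E\Delta_S(\mathcal G)\le340\theta_L$. The remainder therefore contributes at most $680\theta_L$. Adding (8) over $\ell<k\le L$ proves the theorem. ∎

*Proof of Theorem 2.3.* The first bound is trivial for $\rho>1/2$. Otherwise it is the case $\ell=0$ of Theorem 6.2.

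For the second bound, take $q=\max\{2,\ln(n/\kappa)\}$. Since $N\le n$ and $\mathbb EN\le\kappa$, we have $\|N\|_p\le\kappa(n/\kappa)^{1/q}\le e\kappa$. Now apply the first bound. ∎

## 7 Applications

### 7.1 Networks and random fields

We use maximal coupling [Gol79], in the form given in [Rio17, Chapter 5]. Any sequence $(\xi_r)_{r\ge0}$ of random elements of Polish spaces has a copy $(\xi_r')$, independent of $\xi_0$, such that for all $r\ge1$ simultaneously,
$$\Pr[\xi_s\ne\xi_s'\text{ for some }s\ge r]=\beta\big(\xi_0,(\xi_s)_{s\ge r}\big).$$
Here $\beta$ is the total variation distance between the joint law and the product of the marginals.

**Lemma 7.1.** *Let $v_i(r)$ be the number of sites within distance $r$ of $i$. There is a decoupling such that, for every $p\ge1$,*
$$\mathbb EN^p\le1+\frac1n\sum_{i\in V}\sum_{r\ge1}\big(v_i(r)^p-v_i(r-1)^p\big)\beta_i(r).$$

*Proof.* Fix $i$, and let $\xi_r$ consist of the observations at distance exactly $r$ from $i$. Maximal coupling gives a copy of the sample that is independent of $Z_i$. Let $R$ be the largest distance at which the two samples differ, or 0 if they agree. Then $\Pr[R\ge r]=\beta_i(r)$ for $r\ge1$, and the samples differ in at most $v_i(R)$ points. Sum by parts and average over $i$. ∎

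*Proof of Corollary 2.4.* On $\mathbb Z^D$ the construction above gives $N\le(2R+1)^D$ with $\Pr[R\ge r]\le Br^{-a}$. Fix $p\in(1,2]$ with $pD<a$. Then $\|N\|_p\le\kappa$ for some $\kappa$ that depends only on $a,B,D$, and Theorem 2.3 gives the rate.

For the limit theorem we use Dedecker's result [Ded98]. It states that normalized sums of a bounded, centered, stationary ergodic field over growing cubes are asymptotically normal whenever $\sum_rr^{D-1}\alpha_{1,\infty}(r)<\infty$. Here $\alpha_{1,\infty}(r)$ is the strong mixing coefficient between one site and all sites at distance at least $r$, so it is at most $Br^{-a}$. Applying this result to linear combinations of members of $\mathcal C$ gives convergence of the finite-dimensional distributions.

The maps $\pi_\ell$ do not depend on $n$, and $L\to\infty$ as $n\to\infty$. Theorem 6.2 therefore gives
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\sqrt n\,\mathbb E\sup_h|(P_S-P)(h-\pi_\ell h)|=0.$$
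Each $\pi_\ell$ has finite range, so the process is asymptotically tight and converges weakly [VW96, Theorems 1.5.4 and 1.5.6].

Finally, let $0<a<D$. Partition a cube into $k$ blocks of side $s$, where $s^a\le k\le2^Ds^a$. Independently for each block, with probability $s^{-a}$ give all its sites one common fair bit, and otherwise give them independent fair bits. Then $\beta_i(r)\le s^{-a}\le r^{-a}$ for $r<s$, and $\beta_i(r)=0$ for $r\ge s$.

With probability at least $1-1/e$, some block uses a common bit. Conditioned on everything else, flipping that bit moves the sample mean by $1/k$. The expected deviation of the mean is thus at least $(1-1/e)/(2k)$. Since $n=ks^D$, this is $\Omega(n^{-a/(a+D)})$, which is not $O(n^{-1/2})$. ∎

### 7.2 Positive and negative association

Both proofs use Strassen's theorem: if one distribution on $\{0,1\}^k$ stochastically dominates another, then the two can be coupled in coordinatewise order.

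*Proof of Corollary 2.5.* Fix $i$. By association, the law of $y$ given $y_i=1$ dominates the law of $y$, which in turn dominates its law given $y_i=0$. So for each value of $y_i$, we can couple $y$ monotonically with a vector $y'$ that has the unconditional law. Then $y'$ is independent of $y_i$. The expected number of coordinates where $y$ and $y'$ differ is
$$\sum_j\mathbb E\big|\mathbb E[y_j\mid y_i]-\mathbb Ey_j\big|=2\sum_j\mathrm{Cov}(y_i,y_j).$$
Draw $y'$ independently of the features given $y$. Keep $x_j$ if $j\ne i$ and $y_j'=y_j$, and otherwise redraw it from the law determined by $(j,y_j')$. The result is a copy of the sample that is independent of $Z_i$. Averaging over $i$ gives $\mathbb EN\le\kappa$. Also $\kappa\le1+n/2\le n$, so Theorem 2.3 applies. ∎

*Proof of Corollary 2.6.* Given $Z=x$, the set $S$ has the law of the design conditioned on containing $x$. If the design always contains $x$, let $S'=S$.

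Otherwise, by negative association, $S\setminus\{x\}$ is stochastically dominated by a set $T$ drawn from the design conditioned on omitting $x$. Couple them so that $S\setminus\{x\}\subseteq T$. Both $S$ and $T$ have size $n$, so $\mathrm{dist}(S,T)=1$. Let $S'=S$ with probability equal to the inclusion probability of $x$, and let $S'=T$ otherwise.

For every $x$, the conditional law of $S'$ is that of the design. So $S'$ is a decoupling with $N\le1$, and Theorem 2.1 applies with $m=n$. ∎

## 8 Discussion

Uniform convergence requires neither independent blocks nor control of the sample under repeated conditioning. When one observation can be decoupled at bounded cost, every class behaves at least as well as it does on a proportionally smaller independent sample, up to a constant factor. For VC classes, any moment of the cost above the first gives the optimal rate.

Two questions remain open. We do not know whether the logarithm in Theorem 2.3 is necessary when only $\mathbb EN$ is bounded. Removing it would give the VC rate for random fields whenever $\sum_rr^{D-1}\sup_i\beta_i(r)<\infty$. Also, Theorem 2.1 requires bounded cost. We do not know whether a moment bound on $N$ controls every bounded class by a constant multiple of its worst-case Rademacher complexity.
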